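\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Acc}{\mathrm{Acc}}
\newcommand{\bp}{\bar p}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Sharp Thresholds for One-Pass Graph Partitioning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Large networks are often partitioned in a single pass: each vertex joins, on arrival, the part that holds most of its neighbors, subject to a penalty for load. Existing analyses give sufficient conditions for such greedy rules to find planted communities, but leave the threshold open. We determine it. In the planted partition model with $k$ communities and signal-to-noise ratio $\lambda$, the greedy rule with a linear load penalty starts to beat random guessing at $\lambda=c_k\log^2n$, for an explicit constant $c_k$. For two communities $c_2=\pi/32$, and we obtain the limiting accuracy, which on sparse graphs is shared by the LDG and FENNEL heuristics. We then consider all one-pass rules that see the neighbors of a vertex through $o(\log n)$-bit states. Their optimal threshold is $\lambda=\log n$, and it is attained by a simple algorithm that stores $O(\log\log n)$ bits per vertex.
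\end{abstract}

\section{Introduction}

The balanced partitioning problem asks to split the vertices of a graph into $k$ groups of similar size, with few edges between them. When the graph is very large, the partition is often computed while the graph is being loaded. Vertices arrive one at a time, with their edges to earlier vertices, and each must be placed at once and for good. The standard methods are greedy. Both LDG \cite{SK12} and FENNEL \cite{TGRV14} send a vertex to the part in which it has the most neighbors, after a correction that favors lighter parts; see \cite{C23} for a survey. This paper asks when such methods discover the communities of a graph, and how much better a one-pass method can be.

The usual benchmark is the planted partition model. Each of $n$ vertices belongs to one of $k$ communities, and edges are present with probability $p$ inside a community and $q<p$ across communities. Its difficulty is measured by a signal-to-noise ratio $\lambda$, which is proportional to the average degree for sparse graphs with fixed $p/q$. The offline problem is well understood. For two communities in a sparse graph, one can beat random guessing exactly when $\lambda>1$ \cite{DKMZ11,MNS15,Mas14,MNS18}, and one can recover every label once $\lambda$ is a large enough multiple of $\log n$ \cite{ABH16}.

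Much less is known about greedy placement. Condon and Karp \cite{CK01} analyze a multi-phase algorithm that begins by placing pairs of vertices greedily, and show that it succeeds when $p-q\ge n^{-1/2+\varepsilon}$. Stanton \cite{Sta14} couples one-pass greedy rules with P\'olya urns, and proves recovery for dense graphs with a large gap between $p$ and $q$. Tsourakakis \cite{Tso15} handles a vanishing gap by changing the algorithm so that it uses longer walks. The picture of a random imbalance that is gradually amplified comes from \cite{CK01,Sta14}, and we rely on it as well. These works give sufficient conditions. We are not aware of a result that locates the threshold for greedy placement, even up to a constant factor.

Our results apply to both sparse and dense graphs. They are as follows.

\vspace{0.2cm}
\noindent\emph{The threshold for greedy partitioning.} For every $k$, greedy placement with a linear load penalty has a sharp threshold at $\lambda=c_k\log^2n$; see Theorem \ref{thm:greedy}. For $k=2$ its accuracy is
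\[
1-\frac12\min\Big(1,\frac{\pi\log^2n}{32\lambda}\Big)+o(1).
\]
The same formula holds for LDG and FENNEL at average degree up to $n^{1/7}$; see Corollary \ref{cor:heuristics}. In particular, at logarithmic degree these heuristics are no better than random guessing, even when an offline algorithm recovers every label.

\vspace{0.2cm}
\noindent\emph{Limits of rules with few states.} We allow an algorithm to attach one of $n^{o(1)}$ states to each vertex, and to process the states of the neighbors in an arbitrary way. No such algorithm beats random guessing for $\lambda\le\log n$; see Theorem \ref{thm:lower}.

\vspace{0.2cm}
\noindent\emph{Optimality of score propagation.} We give an algorithm with $O(\log^2n)$ states whose accuracy matches this bound, for every $k$ and at every $\lambda$; see Theorem \ref{thm:upper}. Thus $O(\log\log n)$ bits per vertex save a factor of order $\log n$ in the required signal.

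\section{The planted partition stream}

Fix $k\ge2$. Vertices $1,2,\dots$ arrive in this order. Their communities $\tau_1,\tau_2,\dots$ are independent and uniform on $[k]$. Given the communities, each pair $s<t$ is joined independently, with probability $p$ if $\tau_s=\tau_t$ and $q<p$ otherwise. The edge indicator $A_{st}$ is revealed when $t$ arrives. The first $n$ vertices thus form a planted partition graph, presented in uniformly random order.

Define
\begin{equation}\label{eq:m}
\bp=\frac{p+(k-1)q}{k},\qquad v=\bp(1-\bp),\qquad m=\frac{k^2v}{(p-q)^2},\qquad \lambda=\frac nm .
\end{equation}
For $p=a/n$ and $q=b/n$, this gives the familiar ratio $\lambda\sim(a-b)^2/(k(a+(k-1)b))$. Hence $m$ is the number of arrivals after which the graph crosses the Kesten--Stigum threshold $\lambda=1$. It is the natural unit of time for the stream.

\subsection{Definitions and notations}

All limits are taken along sequences $(p,q,n)$ such that $m\to\infty$, $n\ge m$, and $p$ is bounded away from $1$. We write $L=\log m$, and `w.h.p.' means with probability tending to one.

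A one-pass algorithm outputs a label $x_t\in[k]$ when vertex $t$ arrives. Its accuracy is
\[
\Acc_n=\max_{\omega}\frac1n\sum_{t\le n}\one\{x_t=\omega(\tau_t)\},
\]
where $\omega$ ranges over the permutations of $[k]$. An algorithm that guesses until time $T$ and is correct afterwards has accuracy close to
\[
\mathsf a_n(T)=1-\Big(1-\frac1k\Big)\min\Big(1,\frac Tn\Big).
\]
We state our results in terms of this waiting time. For fixed $c,j>0$ we have $\min(1,cmL^j/n)=\min(1,c\log^jn/\lambda)+o(1)$. So a waiting time $cmL^j$ corresponds to a threshold at $\lambda=c\log^jn$.

\section{Greedy partitioning}

When a vertex arrives, let $D_i$ be the number of its neighbors in part $i$, and $N_i$ the current size of that part. Ties are always broken in favor of the lightest part, and then of the smallest index.

\begin{definition}[Greedy rule]
Fix $\beta>1$. The greedy rule places each vertex in the part maximizing $D_i-\beta\bp N_i$.
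\end{definition}

The condition $\beta>1$ says that the penalty outweighs the advantage that a part gains from its size alone. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and set
\[
\gamma=\int_{\mathbb R}\varphi(x)^2\Phi(x)^{k-2}\,dx,\qquad c_k=\frac1{16k^3\gamma^2},\qquad t_*=c_k\,m\log^2m .
\]
For $k=2$ we have $\gamma=1/(2\sqrt\pi)$ and $c_2=\pi/32$.

\begin{theorem}\label{thm:greedy}
For every $k\ge2$, $\beta>1$ and $\varepsilon>0$, the greedy rule has the following properties.
\begin{enumerate}
\item $\Acc_n\le\mathsf a_n(t_*)+o_P(1)$. In particular, $\Acc_n\to1/k$ in probability if $n\le t_*$.
\item There is $\delta>0$ such that, if $n\ge(1+\varepsilon)t_*$, then $\Acc_n\ge1/k+\delta$ w.h.p.
\item If $k=2$, then w.h.p., up to a swap of the two labels, every vertex arriving after time $(1+\varepsilon)t_*$ is labeled correctly. Moreover, $\Acc_n=\mathsf a_n(t_*)+o_P(1)$.
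\end{enumerate}
\end{theorem}

For two communities in a dense graph, the threshold is at $p-q=\sqrt{\pi v/(8n)}\,\log n$.

The following heuristic explains the constant for $k=2$. Let $Z$ be the number of correct labels minus the number of incorrect ones. The difference $D_1-D_2$ is nearly Gaussian, with mean $\pm(p-q)Z/2$ and variance $tv$. So $Z$ grows on average by $\sqrt{2/\pi}\,Z/\sqrt{tm}$ per step, and is amplified by $\exp\sqrt{8t/(\pi m)}$ up to time $t$. It has to grow from order $\sqrt m$ to order $m$, which takes $t=(\pi/32)m\log^2m$ steps.

We next turn to the heuristics used in practice. LDG maximizes $D_i(1-N_i/K)$, where $K\ge n/k$ is a capacity. FENNEL maximizes $D_i-\theta k^{\theta-1}|E|n^{-\theta}N_i^{\theta-1}$, where $|E|$ is the number of edges and the default exponent is $\theta=3/2$. For $\theta=2$, with $|E|$ replaced by $n^2\bp/2$, this is the greedy rule with $\beta=k$.

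\begin{corollary}\label{cor:heuristics}
Let $k=2$ and $n\bp\le n^{1/7}$. Then LDG, and FENNEL with any $\theta\in[3/2,2]$, satisfy $\Acc_n=\mathsf a_n(t_*)+o_P(1)$.
\end{corollary}

\begin{remark}
For $k\ge3$, Theorem \ref{thm:greedy} identifies the threshold, but not the limiting accuracy above it. Our analysis of LDG, and of FENNEL with $\theta<2$, is limited to two communities.
\end{remark}

\section{One-pass rules with few states}

The greedy rule remembers only a label for each vertex. It is natural to let an algorithm store more, such as a confidence level or an approximate arrival time.

\begin{definition}[$Q$-state rule]
A \emph{$Q$-state rule} assigns a permanent state in $[Q]$ to each vertex on arrival, and the label is a fixed function of the state. When a vertex arrives, the rule observes the number of its neighbors in each state. It may choose the new state as any randomized function of this observation, of all its earlier observations and choices, and of $p,q,n$.
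\end{definition}

The greedy rule is a $k$-state rule. The definition places no limit on computation or on global memory. The only restriction is that neighbors are seen through their states. Some restriction is needed, since otherwise one could store the graph and run an offline method at each arrival. The memory-limited spectral algorithms of \cite{YLP14}, which use the identities of the neighbors, fall outside this class.

\begin{theorem}\label{thm:lower}
If $Q=m^{o(1)}$, then every $Q$-state rule satisfies $\Acc_n\le\mathsf a_n(m\log m)+o_P(1)$.
\end{theorem}

\begin{remark}
The proof conditions on the communities of all earlier vertices. The bound therefore holds even if the rule is told the true community of each vertex right after assigning its state.
\end{remark}

\section{Streaming score propagation}

The greedy rule gives the same weight to all earlier vertices, although the recent ones are far better informed. Algorithm \ref{alg} instead passes on real-valued scores, whose size grows with time. It is a form of stochastic power iteration. Logarithmic waiting times from a random start are familiar for such iterations in streaming PCA and online gradient descent \cite{MCJ13,BGJ21}.

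Let $\alpha=L^{-1/3}$. After $\lceil m\rceil$ initial vertices, the algorithm runs three phases, of lengths $\lceil m\sqrt L\rceil$, $\lceil mL\rceil$ and $\lceil m\sqrt L\rceil$. The gain $\alpha_t$ equals $\alpha$ in the first and third phases and $1$ in the second. Let $T=(1+o(1))mL$ be the end of the third phase, and put $G_t=\prod_{\lceil m\rceil<s\le t}(1+\alpha_s/m)$.

Scores lie on a grid, consisting of $0$ and the numbers $\pm(1+1/L)^j$, $j\in\mathbb Z$, of absolute value at least $m^{-2}$. The map $\mathsf{round}$ moves a real number at random to one of the two adjacent grid points, preserving its mean.

\begin{algorithm}[h]
\caption{Score propagation}\label{alg}
\begin{algorithmic}[1]
\State Set $y_t\gets1$ for $t\le\lceil m\rceil$. Output the labels $1,\dots,k$ cyclically until time $T+\lceil\alpha^{-1/4}\rceil$.
\For{$t=\lceil m\rceil+1,\dots,T$}
\State $y_t\gets\mathsf{round}\big(\alpha_t\frac{p-q}{kv}\sum_{s<t}(A_{st}-\bp)y_s\big)$; if $|y_t|>m^2$, reset $y_t\gets0$.
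\EndFor
\For{$t>T$}
\State $y_t\gets0$ and $F_t\gets\big((p-q)G_T\sqrt m\big)^{-1}\sum_{s<t}(A_{st}-\bp)y_s$.
\If{$t\le T+\lceil\alpha^{-1/4}\rceil$}
\State Store $F_t$ as an anchor if there are fewer than $k$ anchors and none is within $2\alpha^{1/4}$ of $F_t$.
\Else
\State Output the index of the anchor closest to $F_t$.
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

The state of a vertex is its score together with its label. Given $p$, $q$ and the running sum of the scores, an arrival costs $O(1)$ arithmetic operations per incident edge, and $O(1)$ further operations.

\begin{theorem}\label{thm:upper}
For every $k\ge2$, Algorithm \ref{alg} is a rule with $O(\log^2m)$ states, and it satisfies $\Acc_n=\mathsf a_n(m\log m)+o_P(1)$.
\end{theorem}

\appendix

\section{Definitions and technical lemmas}

Positive constants $c,C$ may depend on $k$, $\beta$ and the lower bound on $1-p$. Further dependencies are shown by subscripts. We write $\Delta X_t=X_{t+1}-X_t$, and $\E_t$ for the expectation given everything up to time $t$, including $\tau_1,\dots,\tau_t$. The norm $|\cdot|$ is Euclidean for vectors and Frobenius for matrices. We omit the rounding of times to integers.

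Let $N_{ir}$ be the number of vertices up to time $t$ with label $i$ and community $r$. With $P=I-\one\one^\top/k$, put
\[
Y=PNP,\qquad M=PN\one,\qquad S=PN^\top\one .
\]
These measure the correlation with the communities, the imbalance of the parts, and the imbalance of the communities. We have $\Delta Y=(Pe_x)(Pe_\tau)^\top$ and $\Delta M=Pe_x$, where $x$ and $\tau$ refer to the new vertex. Also,
\begin{equation}\label{eq:N}
N_{ir}=t/k^2+M_i/k+S_r/k+Y_{ir}.
\end{equation}

\begin{lemma}\label{lem:acc}
Under every permutation, the number of correct labels up to time $t$ is within $\sqrt k|Y_t|$ of $t/k$. Under some permutation it is at least $t/k+|Y_t|/k$.
\end{lemma}
\begin{proof}
By \eqref{eq:N}, this number is $t/k+\sum_rY_{\omega(r)r}$, which gives the first claim. If $Y\ne0$, the matrix $(\one\one^\top+Y/|Y|)/k$ is doubly stochastic and has inner product $|Y|/k$ with $Y$. Birkhoff's theorem gives the second claim.
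\end{proof}

\begin{lemma}[Berry--Esseen and local limit bounds; see \cite{Pit97}]\label{lem:clt}
Let $X$ be a sum of independent Bernoulli variables, with mean $\mu$ and variance $s^2>0$. For a universal constant $C$ and all integers $j$,
\[
\big|\P(X\le j)-\Phi\big(\tfrac{j-\mu}s\big)\big|\le C/s,\qquad \big|s\,\P(X=j)-\varphi\big(\tfrac{j-\mu}s\big)\big|\le C/s .
\]
\end{lemma}

\begin{lemma}\label{lem:reflect}
Let $X$ be adapted with $|\Delta X_t|\le1$, let $b_t$ be a nondecreasing sequence, and fix $c>0$. Suppose that, from time $s$ until a stopping time $\zeta$, we have $\E_t\Delta X_t\le-c$ whenever $X_t\ge b_t$. Then w.h.p., for all $s\le t\le\min(\zeta,mL^3)$,
\[
X_t\le\max\{X_s-c(t-s)/2,\ b_t\}+L^2 .
\]
\end{lemma}
\begin{proof}
By Azuma's inequality and a union bound, w.h.p.\ the martingale part of $X$ increases by at most $c\ell/2+L^2-1$ on every interval of length $\ell$ in $[s,mL^3]$. Apply this to the interval that starts just after the last time $X$ was below $b$, or at $s$ if there is no such time.
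\end{proof}

The next lemma limits how fast any rule can acquire correlation. Its proof is deferred to Appendix \ref{app:lower}.

\begin{lemma}\label{lem:info}
For every $Q$-state rule, $t\le mL$ and $0<b\le m/L^3$,
\[
\P\big(|Y_s|^2>bs\text{ for some }s\le t\big)\le CQL^4e^{t/m}/b .
\]
\end{lemma}

\section{Analysis of greedy partitioning}

\subsection{One step of the greedy rule}

Set $t_0=mL^{1/4}$, $t_1=mL^{1/2}$, and
\[
\sigma_t=\sqrt{tv/k},\qquad h_t=\frac{\sigma_t}{p-q}=\sqrt{tm/k^3},\qquad \kappa=\frac{(\beta-1)\bp}{p-q}.
\]
Since $p-q\le p\le k\bp\le Cv$, definition \eqref{eq:m} gives
\begin{equation}\label{eq:scales}
\sigma_t\ge c\sqrt{t/m},\qquad c\le\kappa\le C\sqrt m .
\end{equation}
Call $t$ \emph{regular} if $t_0\le t\le mL^3$ and $|S_t|\le\sqrt t\,L^{1/10}$. By Doob's inequality on $O(\log L)$ dyadic intervals, w.h.p.\ all times in $[t_0,mL^3]$ are regular.

In this subsection we fix $t$ and drop it from the notation. Let $Y^r$ be column $r$ of $Y$, and let $u$ be the matrix with columns $u^r=Y^r-\kappa M$. Each $u^r$ has zero sum. Since $\sum_rY^r=0$, we have $|u|^2=|Y|^2+k\kappa^2|M|^2$.

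Suppose that the new vertex lies in community $r$, and let $\pi^r\in\mathbb R^k$ be the law of its label. The counts $D_i\sim\mathrm{Bin}(N_{ir},p)+\mathrm{Bin}(N_i-N_{ir},q)$ are independent. By \eqref{eq:N}, the value $D_i-\beta\bp N_i$ of part $i$ has mean $(p-q)u^r_i$, up to a term that does not depend on $i$.

For $w\in\mathbb R^k$, let $\Pi(w)$ be the law of $\arg\max_i(w_i+g_i)$, where the $g_i$ are independent standard normals. The map $\Pi$ has bounded derivatives of all orders and is unchanged when a constant is added to all coordinates. For $i\ne j$,
\begin{equation}\label{eq:dPi}
\partial_j\Pi_i(w)=-\E\big[\varphi(w_i+g_i-w_j)\,\one\{i=\arg\max\nolimits_{l\ne j}(w_l+g_l)\}\big].
\end{equation}
Hence its Jacobian at $0$ is $k\gamma P$. If $w_i>w_j$ then $\Pi_i(w)>\Pi_j(w)$, so $\ip w{\Pi(w)}>0$ for nonzero $w$ with zero sum. Using the Jacobian near $0$ and compactness elsewhere, we get
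\begin{equation}\label{eq:pos}
\ip w{\Pi(w)}\ge c_A|w|^2\qquad\text{if }\ip w\one=0\text{ and }|w|\le A .
\end{equation}

\begin{lemma}\label{lem:step}
At all times, $\ip{u^r}{\pi^r}\ge|u^r|/k-Ch$. If $t$ is regular and $|u|\le Ah$, then
\begin{align}
\pi^r&=\Pi(u^r/h)+O_A\big(\sqrt{m/t}\big),\label{eq:abs}\\
\pi^r-\pi^{r'}&=\Pi(u^r/h)-\Pi(u^{r'}/h)+O_A\big(\sqrt{m/t}\big)\frac{|Y|+|S|}h .\label{eq:rel}
\end{align}
\end{lemma}

The signal $|Y|/h$ is polynomially small for most of the run, so it is \eqref{eq:rel} that determines the threshold.

\begin{proof}
Each $D_i/(p-q)$ has standard deviation at most $\sqrt{tp}/(p-q)\le Ch$. So the winning part $x$ satisfies $\E u^r_x\ge\max_iu^r_i-Ch$. A vector with zero sum has a coordinate at least $1/k$ times its norm. This proves the first claim.

Now let $t$ be regular and $|u|\le Ah$. By \eqref{eq:N} and \eqref{eq:scales}, $N_{ir}=t/k^2+O_A(h)$ for all $i,r$. For an integer vector $\nu$ with $\nu_i=t/k^2+O_A(h)$, let $\pi(\nu)$ be the law of the label when $D_i\sim\mathrm{Bin}(\nu_i,p)+\mathrm{Bin}(N_i-\nu_i,q)$. The normalized values $H_i=(D_i-\beta\bp N_i)/\sigma$ have means
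\[
w_i(\nu)=(\nu_i-N_i/k-\kappa N_i)/h .
\]
Their variances are $1+O_A(\sqrt{m/t})$, because $h/t\le\sqrt{m/t}$ and $[p(1-p)+(k-1)q(1-q)]/k=v(1-(k-1)/m)$.

By Lemma \ref{lem:clt} and \eqref{eq:scales}, each $H_i$ is within Kolmogorov distance $O_A(\sqrt{m/t})$ of $w_i(\nu)+g_i$. We may therefore replace the $H_i$ by these Gaussians, one at a time, in the expectation of any function of bounded variation in each coordinate. This proves \eqref{eq:abs}.

Increasing $\nu_j$ by one changes a single Bernoulli parameter from $q$ to $p$. Let $D$ denote the counts without this variable. For $i\ne j$,
\[
\pi_i(\nu+e_j)-\pi_i(\nu)=-(p-q)\,\P(i\text{ wins at }D,\ j\text{ wins at }D+e_j).
\]
Condition on $(D_l)_{l\ne j}$. The event on the right says that $i$ is the best part other than $j$, and that $D_j$ equals one particular integer, for which $|H_j-H_i|\le1/\sigma$. Apply the local limit bound to $D_j$ and then replace the other coordinates by Gaussians. By \eqref{eq:dPi}, we obtain
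\[
\pi_i(\nu+e_j)-\pi_i(\nu)=\frac{\partial_j\Pi_i(w(\nu))+O_A(\sqrt{m/t})}h
=\Pi_i(w(\nu+e_j))-\Pi_i(w(\nu))+\frac{O_A(\sqrt{m/t})}h .
\]
The case $i=j$ follows by summing over $i\neq j$. We can pass from column $r'$ of $N$ to column $r$ in $O(|Y|+|S|)$ unit steps, which proves \eqref{eq:rel}.
\end{proof}

We track the potential $V=|Y|^2$ while the signal is weak, and $W=|Y|^2-\kappa|M|^2$ afterwards.

\begin{lemma}\label{lem:drift}
There are constants $A_0,A_1,A_2$ such that the following holds for every small fixed $\eta>0$, all large $m$ and all $t\ge t_0$.
\begin{enumerate}
\item[(a)] If $\kappa|M|\ge A_0(h+|Y|)$, then $\E_t\Delta|M|\le-c$.
\item[(b)] If $t$ is regular, $|Y|\le\eta h$ and $\kappa|M|\ge A_1\eta^2h$, then $\E_t\Delta|M|\le-c_\eta$.
\item[(c)] If $t\ge t_1$ is regular, $|Y|\le\eta h$ and $\kappa|M|\le\eta h$, then
\[
\E_t\Delta V=(2\gamma+O(\eta))V/h+(1-1/k)^2+o(1).
\]
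\item[(d)] If $|u|\ge A_2h$, or if $t$ is regular and $|u|\ge\eta h/4$, then $\E_t\Delta W\ge c_\eta|u|$ and $|\Delta W|\le3|u|$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $\Delta|M|\le(M_x+1/2)/|M|$. In (a) and (b), $|M|\ge c_\eta\sqrt t\to\infty$ by \eqref{eq:scales}, so it suffices to bound $\E_tM_x/|M|$.

(a) By Lemma \ref{lem:step}, for $A_0$ large and every $r$,
\[
\kappa\ip M{\pi^r}=\ip{Y^r}{\pi^r}-\ip{u^r}{\pi^r}\le|Y|-(\kappa|M|-|Y|)/k+Ch\le-\kappa|M|/(2k).
\]

(b) Put $w=-\kappa M/h$. By (a) we may assume $|w|\le2A_0$. Since $\sum_rY^r=0$, \eqref{eq:abs} and a Taylor expansion show that $x$ has law $\Pi(w)+O(\eta^2)+o(1)$. By \eqref{eq:pos}, $-\E_tM_x/|M|\ge c|w|-C\eta^2-o(1)$. Take $A_1$ large.

(c) We have $\Delta V=2Y_{x\tau}+(1-1/k)^2$ and $\E_tY_{x\tau}=\frac1k\sum_r\ip{Y^r}{\pi^r-\pi^1}$. The Jacobian of $\Pi$ is $k\gamma P+O(\eta)$ on the relevant range. So \eqref{eq:rel} and regularity give
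\[
\E_tY_{x\tau}=(\gamma+O(\eta))V/h+O\big(L^{1/10}\sqrt m\,|Y|/h\big).
\]
The last term is at most $\eta V/h+CL^{1/5}m/(\eta h)$ in absolute value, and $m/h\le CL^{-1/4}$ for $t\ge t_1$.

(d) We have $\Delta W=2u^\tau_x+O(1+\kappa)$, and $1+\kappa=o(h)$. If $|u|\ge A_2h$ with $A_2$ large, the first claim of Lemma \ref{lem:step} gives $\E_tu^\tau_x\ge|u|/(2k^2)$. Otherwise, \eqref{eq:pos} and \eqref{eq:abs} give $\E_tu^\tau_x\ge c|u|^2/h-o(|u|)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:greedy}}

Fix $\varepsilon\in(0,1)$, and then $\eta>0$ small in terms of $\varepsilon$. Let $\zeta$ be the first time $t\ge t_0$ with $|Y_t|>\eta h_t$. We show that $\zeta$ is close to $t_*$, and that $|Y|$ grows linearly after $\zeta$.

\paragraph{The parts stay balanced.}
Lemma \ref{lem:info} with $Q=k$ and $b=e^{2\sqrt L}$ shows that, w.h.p.,
\begin{equation}\label{eq:early}
V_t\le t_1e^{2\sqrt L}=m^{1+o(1)}\qquad\text{for all }t\le t_1 .
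\end{equation}
In particular $\zeta>t_1$. Apply Lemmas \ref{lem:reflect} and \ref{lem:drift}(b) to $|M|$, starting at $t_0$. Since $|M_{t_0}|\le t_0=o(t_1)$ and $\kappa L^2=o(m)$, w.h.p.
\begin{equation}\label{eq:bal}
\kappa|M_t|\le2A_1\eta^2h_t\le\eta h_t\qquad\text{for }t_1\le t\le\min(\zeta,mL^3).
\end{equation}
In what follows, all processes are stopped at the first failure of \eqref{eq:early}, of \eqref{eq:bal}, or of regularity on $[t_0,mL^3]$. This affects an event of probability $o(1)$. Lemma \ref{lem:drift}(c) then applies from $t_1$ until $\min(\zeta,mL^3)$. By the definition of $t_*$, for $t\le2t_*$,
\begin{equation}\label{eq:sum}
\sum_{s\le t}\frac{2\gamma}{h_s}=4\gamma k^{3/2}\sqrt{t/m}+o(1)=L\sqrt{t/t_*}+o(1).
\end{equation}

\paragraph{Lower bound on $\zeta$.}
Let $t=(1-\varepsilon)t_*$. By Lemma \ref{lem:drift}(c), \eqref{eq:early} and \eqref{eq:sum},
\[
\E_{t_1}V_{\min(t,\zeta)}\le(V_{t_1}+t)\exp\big((1+C\eta)L\sqrt{1-\varepsilon}\big)=o(m^2).
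\]
Since $V_\zeta\ge\eta^2m^2$, Markov's inequality gives $\zeta>(1-\varepsilon)t_*$ w.h.p. Together with \eqref{eq:early}, this shows that
\begin{equation}\label{eq:nothing}
|Y_t|=o(t)\qquad\text{uniformly for }m\le t\le(1-\varepsilon)t_* .
\end{equation}
Part 1 follows from Lemma \ref{lem:acc} at time $\min(n,(1-\varepsilon)t_*)$, because $\varepsilon$ is arbitrary.

\paragraph{Upper bound on $\zeta$.}
Let $t_2$ be the first time $t\ge t_1$ with $V_t\ge R:=mL^{3/2}$. Before $t_2$ we have $\E_t\Delta V\ge1/8$, and always $|\Delta V|\le2\sqrt V+1$. By optional stopping and Markov's inequality, $t_2\le mL^{7/4}$ w.h.p.

Suppose that $t_2\le t<\min(\zeta,2t_*)$ and $V_t\ge RL^{-1/4}$. Then $h_t=o(V_t)$. Using $1/(V+\Delta V)\le1/V-\Delta V/V^2+2(\Delta V)^2/V^3$, we get
\[
\E_t\frac1{V_{t+1}}\le\frac1{V_t}\Big(1-\frac{2\gamma-C\eta}{h_t}\Big).
\]
Therefore $V_t^{-1}\exp\big(\sum_{s=t_2}^{t-1}(2\gamma-C\eta)/h_s\big)$, stopped when one of these conditions fails, is a positive supermartingale. It starts at a value at most $1/R$.

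If $V$ falls below $RL^{-1/4}$, the supermartingale exceeds $L^{1/4}/R$. If it is still running at time $(1+\varepsilon)t_*$, then $V\le m^{2+o(1)}$, and by \eqref{eq:sum} its value is at least
\[
m^{(1-C\eta)\sqrt{1+\varepsilon}-2-o(1)}\ge L^{1/4}/R .
\]
These events have total probability at most $L^{-1/4}$. Hence $\zeta\le(1+\varepsilon)t_*$ w.h.p.

\paragraph{Linear growth after $\zeta$.}
By \eqref{eq:bal} and $\kappa\ge c$, we have $\kappa|M_\zeta|^2\le C\eta^4h_\zeta^2$. Thus $W_\zeta\ge\eta^2h_\zeta^2/2$. Let $c_\eta$ be the constant in Lemma \ref{lem:drift}(d), and put $\delta_0=c_\eta/8$. We claim that, w.h.p.,
\begin{equation}\label{eq:growth}
W_t\ge\eta^2h_\zeta^2/4+\delta_0^2(t-\zeta)^2\qquad\text{for all }t\ge\zeta .
\end{equation}

While \eqref{eq:growth} holds, $|u_t|\ge|Y_t|\ge\sqrt{W_t}$. For $t\le2\zeta$ this is at least $\eta h_t/4$, and $t$ is regular. For $t>2\zeta$ it is at least $\delta_0t/2\ge A_2h_t$. So Lemma \ref{lem:drift}(d) applies until the first failure of \eqref{eq:growth}.

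By \eqref{eq:scales}, $|u_s|\le Cs^{3/2}$. Let $\vartheta$ be a sufficiently small multiple of $2^{-3j/2}$. For $s<2^j$, Lemma \ref{lem:drift}(d) gives
\[
\E_se^{-\vartheta\Delta W_s}\le1-\vartheta c_\eta|u_s|+9\vartheta^2|u_s|^2\le e^{-\vartheta c_\eta|u_s|/2}.
\]
By the maximal inequality for supermartingales, with probability at least $1-e^{-j}$ we have $W_t\ge W_\zeta+\frac{c_\eta}2\sum_{s=\zeta}^{t-1}|u_s|-j/\vartheta$ for all $t\le2^j$, up to and including the first failure. Take a union bound over $j\ge\log_2m$ and use $|u_s|\ge\delta_0(s-\zeta)$. Then w.h.p., up to and including the first failure,
\[
W_t\ge\eta^2h_\zeta^2/2+2\delta_0^2(t-\zeta)^2-C_\eta t^{3/2}\log t .
\]
The right side of \eqref{eq:growth} is at least a constant times $t^2/\log^2t$, which dominates the error term. So there is no first failure, and the claim is proved.

In particular $|Y_n|\ge\delta_0(n-\zeta)$ for $n\ge\zeta$. By Lemma \ref{lem:acc}, this proves part 2 for $n\ge(1+2\varepsilon)t_*$, which suffices.

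\paragraph{Two communities.}
Let $k=2$ and $y=Y_{11}$, so that $|Y|=2|y|$. By \eqref{eq:growth}, $y$ does not change sign after $\zeta$. Say it is positive, so that $y_t\ge\delta_0(t-\zeta)/2$. Let $\Lambda=N_1-N_2$, and let $B$ be the size of community $1$ minus that of community $2$. For a vertex of community $1$, the value of the correct part exceeds that of the other by $(p-q)(2y-\kappa\Lambda)$ in expectation. For community $2$, the margin is $(p-q)(2y+\kappa\Lambda)$.

Fix a small $\varepsilon'>0$ and put $t_3=(1+\varepsilon')\zeta$. On $[\zeta,t_3]$ we have $h+|Y|\le2\varepsilon'\zeta$. So Lemmas \ref{lem:reflect} and \ref{lem:drift}(a), applied conditionally on the past at time $\zeta$, give $\kappa|\Lambda_{t_3}|\le C\varepsilon'\zeta$ w.h.p.

For $t\ge t_3$, $y_t$ is at least a constant times $t$. By Bernstein's inequality, a vertex with margin at least $(p-q)y_t$ is misplaced with probability at most $\exp(-c_{\eta,\varepsilon'}t/m)$. These probabilities sum to $o(1)$, so w.h.p.\ no such vertex is misplaced.

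In particular, every mistake after $t_3$ puts a vertex in the strictly lighter part. The difference $\Lambda-B$ changes only at mistakes: by $-2$ when $\Lambda>0$, and by $+2$ when $\Lambda<0$. Hence
\[
|\Lambda_t-B_t|\le\max\Big\{|\Lambda_{t_3}-B_{t_3}|,\ \max_{s\le t}|B_s|+2\Big\}.
\]
W.h.p., $\max_{s\le t}|B_s|\le3\sqrt{t\log t}$ for all $t\ge m$. Also $\kappa\sqrt{t\log t}=o(t)$ uniformly for $t\ge\zeta$. Thus $\kappa|\Lambda_t|\le C\varepsilon'\zeta+o(t)$ for $t\ge t_3$.

Choose $\varepsilon'$ small in terms of $\varepsilon\delta_0$. Then $\kappa|\Lambda_t|\le y_t$ for all $t\ge(1+\varepsilon)\zeta$. From this time on every margin is at least $(p-q)y_t$, and there are no further mistakes. Since $\varepsilon$ is arbitrary, this proves the first claim of part 3. The second follows from \eqref{eq:nothing} and Lemma \ref{lem:acc}. \qed

\subsection{Proof of Corollary \ref{cor:heuristics}}

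Consider the majority rule, which maximizes $D_i$ and uses the loads only to break ties. We first show that under this rule, w.h.p., $|\Lambda_t|\le n^{2/3}$ for all $t\le n$. The same bound holds w.h.p.\ for $|B_t|$.

Suppose that $0<\Lambda\le n^{2/3}$ and $|B|\le n^{2/3}$. We can set aside at most $|\Lambda|+|B|$ vertices so that the remaining counts satisfy $N_{11}=N_{22}$ and $N_{12}=N_{21}$. Let $D'$ be the value of $D_1-D_2$ computed on the remaining vertices. Its law is symmetric, because the new community is uniform. Given the new community, and independently of $D'$, the vertex has at least $j$ neighbors among those set aside with probability at most $(2n^{2/3}p)^j$.

A sum $X$ of independent Bernoulli$(p_s)$ variables satisfies $\P(X=j+1)\le\P(X=j)\sum_sp_s/(1-p_s)$ for $j\ge0$. Applied to the count in part $2$, this gives $\P(D'=-j)\le(Cnp)^j\,\P(D'=0)$. So the vertex joins the heavier part with probability at most
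\[
\P(D'\ge1)+\P(D'=0)\sum_{j\ge1}(2n^{2/3}p)^j(Cnp)^{j-1}=\frac12-\Big(\frac12-o(1)\Big)\P(D'=0)\le\frac12 ,
\]
where we used $p\le2n^{-6/7}$. The case $\Lambda<0$ is symmetric. Thus $|\Lambda|$ has nonpositive drift away from $0$. Azuma's inequality, with a union bound over time intervals, proves the claim.

W.h.p., we also have $|E|\le Cn^{8/7}$ and all degrees are at most $n^{1/6}$. Along the trajectory of the majority rule, the following then hold.
\begin{itemize}
\item The two penalties of the greedy rule with $\beta=2$ differ by at most $2\bp n^{2/3}=o(1)$.
\item The two penalties of FENNEL differ by at most $C|E|n^{-\theta}|\Lambda|^{\theta-1}\le Cn^{1/7-(\theta-1)/3}=o(1)$.
\item For $t\le n-n^{9/10}$, the two weights of LDG have ratio $1+O(n^{2/3-9/10})=1+o(n^{-1/6})$.
\end{itemize}
In each case the correction cannot overturn a strict majority, and it resolves ties in favor of the lighter part. By induction, all these rules make the same decisions up to time $n-n^{9/10}$. The corollary follows from part 3 of Theorem \ref{thm:greedy}. \qed

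\section{Analysis of rules with few states}\label{app:lower}

\subsection{Proof of Lemma \ref{lem:info}}

For a state $a$, let $n_a$ be the number of vertices in that state, and let $Z_a\in\mathbb R^k$ be the sum of $Pe_{\tau_s}$ over them. Define
\[
\Gamma=\sum_{a:\,n_a>0}Z_aZ_a^\top/n_a,\qquad \Psi=\operatorname{tr}\Gamma .
\]
Row $i$ of $NP$ is the sum of $Z_a$ over the states with label $i$. So by Cauchy--Schwarz, $|Y_t|^2\le|NP|^2\le t\Psi_t$, and it suffices to control $\Psi$.

If the new vertex receives state $a$, then with $z=Z_a/(n_a+1)$,
\[
\Delta\Psi\le2\ip z{Pe_\tau}-|z|^2+\frac1{n_a+1}.
\]
Let $D=(D_a)_{a\in[Q]}$ be the observed counts, and let $w=\E_t[Pe_\tau\mid D]$. Given the past and $D$, the state $a$ is independent of $\tau$. Since $2\ip zw-|z|^2\le|w|^2$, we get
\begin{equation}\label{eq:Psi}
\E_t\Delta\Psi\le\E_t|w|^2+\E_t\frac1{n_a+1}.
\end{equation}
Along any run of length $t$, the terms $1/(n_a+1)$ sum to at most $Q(1+\log t)$.

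To bound $\E_t|w|^2$, let $\P_*$ be the law under which the new vertex is joined to each earlier vertex independently with probability $\bp$. For community $r$, the likelihood ratio of its edges with respect to $\P_*$ is
\[
\prod_{s\le t}\Big(1+\ell^r_s\,\frac{A_{s,t+1}-\bp}{\sqrt v}\Big),\qquad \ell^r_s=\frac k{\sqrt m}\Big(\one\{\tau_s=r\}-\frac1k\Big).
\]
The likelihood ratio $R_r$ of $D$ is the average of this product over the permutations $\omega$ of $[t]$ that preserve states. Therefore, for a uniform such permutation,
\[
\E_*R_rR_{r'}=\E_\omega\prod_s\big(1+\ell^r_s\ell^{r'}_{\omega(s)}\big)\le\E_\omega\exp\Big(\sum_s\ell^r_s\ell^{r'}_{\omega(s)}\Big).
\]

The sum in the exponent has mean $k^2\Gamma_{rr'}/m$. Its fluctuation is $k^2/m$ times a sum of independent centered hypergeometric variables $X_a$, one for each state. These satisfy $\E e^{xX_a}\le e^{x^2n_a/8}$ \cite{Hoe63}. For $\Psi\le m/L^3$ and $t\le mL$, it follows that
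\[
\E_*R_rR_{r'}\le\exp\Big(\frac{k^2\Gamma_{rr'}}m+\frac{k^4t}{8m^2}\Big)\le1+\frac{k^2\Gamma_{rr'}}m+C\xi,\qquad \xi:=\frac{\Psi^2}{m^2}+\frac Lm .
\]
Let $\bar R=\frac1k\sum_rR_r$. The entries of $\Gamma$ sum to zero, so
\[
\E_*(\bar R-1)^2\le C\xi,\qquad \sum_r\E_*(R_r-\bar R)^2\le\sum_r\E_*(R_r-1)^2\le k^2\Psi/m+C\xi .
\]

By Bayes' rule, $w_r=(R_r-\bar R)/(k\bar R)$, and $D$ has density $\bar R$ with respect to $\P_*$. Split according to whether $\bar R\ge1-1/L$, and use $|w|\le1$ and Chebyshev's inequality on the complement. This gives
\[
\E_t|w|^2\le\frac{\Psi/m+C\xi}{1-1/L}+CL^2\xi\le\Big(1+\frac CL\Big)\frac\Psi m+\frac{CL^3}m .
\]
Stop $\Psi$ when it first exceeds $b$. By \eqref{eq:Psi}, the stopped process has expectation at time $t$ at most
\[
e^{(1+C/L)t/m}\big(Q(1+\log t)+CL^4\big)\le CQL^4e^{t/m}.
\]
Markov's inequality completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

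Fix $\varepsilon\in(0,1)$ and let $t=\min(n,(1-\varepsilon)mL)$. Lemma \ref{lem:info} with $b=m/L^3$ gives $|Y_t|^2\le tm/L^3=o(t^2)$ w.h.p. By Lemma \ref{lem:acc}, at most $t/k+o(t)+(n-t)$ labels are then correct under any permutation. Let $\varepsilon\to0$. \qed

\section{Analysis of streaming score propagation}

In this section we prove Theorem \ref{thm:upper}. The grid has $O(L^2)$ points in $[-m^2,m^2]$. The sums computed by the algorithm depend only on the number of neighbors and the number of vertices in each state. So it is a rule with $O(L^2)$ states.

We first analyze the algorithm without the reset of large scores. Put
\[
Z_t=\sum_{s\le t}y_sPe_{\tau_s},\qquad U_t=\sum_{s\le t}y_s^2 .
\]
Given the past and $\tau_{t+1}=r$, the sum $\sum_{s\le t}(A_{s,t+1}-\bp)y_s$ has mean $(p-q)Z_{t,r}$. Its variance, averaged over $r$, is at most $vU_t$. Rounding a number $x$ is unbiased and has variance at most $x^2/L^2+m^{-4}$. By \eqref{eq:m}, for $\lceil m\rceil\le t<T$,
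\[
\E_t\Delta Z_t=\frac{\alpha_{t+1}}mZ_t,\qquad
\E_ty_{t+1}^2\le(1+L^{-2})\,\alpha_{t+1}^2\Big(\frac{U_t}m+\frac{k|Z_t|^2}{m^2}\Big)+m^{-4}.
\]
In particular $Z_t/G_t$ is a martingale.

Define $f_t=\E U_t/G_t^2$, $z_t=\E|Z_t|^2/G_t^2$ and $d_t=\E y_{t+1}^2/G_t^2$. Initially $f=\lceil m\rceil$ and $z\le m$. Moreover $z_{t+1}\le z_t+d_t$ and $f_{t+1}=(f_t+d_t)/(1+\alpha_{t+1}/m)^2$. As long as $z_t\le2m$, the bounds above give
\[
d_t\le(1+L^{-2})\frac{\alpha_{t+1}^2}m(f_t+3k),\qquad
f_{t+1}\le\Big(1-(1-2L^{-2})\frac{\alpha_{t+1}}m\Big)f_t+\frac{4k\alpha_{t+1}^2}m .
\]

Consider a phase with gain $\alpha'$ that starts from the value $f$. After $j$ steps, $f_t\le f\exp(-(1-2L^{-2})\alpha'j/m)+5k\alpha'$. Hence the $d_t$ in this phase sum to $O(\alpha'f+L)$. Since $\alpha\sqrt L=L^{1/6}$, the values of $f_t$ at the ends of the three phases are $O(\alpha m)$, $O(1)$ and $O(\alpha)$. It follows that $\sum_td_t=O(\alpha m)$. By induction, $z_t$ never exceeds $2m$, and we conclude that
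\begin{equation}\label{eq:moments}
\E\big|Z_T/G_T-Z_{\lceil m\rceil}\big|^2=O(\alpha m),\qquad \E U_T/G_T^2=O(\alpha).
\end{equation}
Since $G_T=m^{1+o(1)}$, we have $U_T\le m^4$ w.h.p. So w.h.p.\ the reset is never triggered, and we may ignore it.

Let $\mu=Z_{\lceil m\rceil}/\sqrt m$. For $t>T$, given the past and $\tau_t=r$, the variable $F_t$ has mean $Z_{T,r}/(G_T\sqrt m)$. Its variance, averaged over $r$, is at most $U_T/(k^2G_T^2)$. By \eqref{eq:moments}, $\E(F_t-\mu_{\tau_t})^2=O(\alpha)$ uniformly in $t>T$. Call $t$ \emph{good} if $|F_t-\mu_{\tau_t}|\le\alpha^{1/4}$. Each $t>T$ is good with probability $1-O(\alpha^{1/2})$.

For $r\ne r'$, the difference $\mu_r-\mu_{r'}$ converges in law to a nondegenerate Gaussian. So w.h.p.\ the coordinates of $\mu$ are more than $10\alpha^{1/4}$ apart. W.h.p., the $\lceil\alpha^{-1/4}\rceil$ vertices following $T$ are all good and include every community. On these events there is exactly one anchor per community, and each later good vertex is closest to the anchor of its own community.

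By Markov's inequality, only $o_P(n)$ of the later vertices are not good. The earlier labels are deterministic, so under every permutation a fraction $1/k+o_P(1)$ of them is correct. Since $T=(1+o(1))mL$, we obtain $\Acc_n=\mathsf a_n(mL)+o_P(1)$. \qed

\end{document}
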